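\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\vp}{\underline{p}}
\newcommand{\vX}{\underline{X}}
\newcommand{\vY}{\underline{Y}}
\newcommand{\Llin}{L_{\mathrm{lin}}}
\newcommand{\Lall}{L_{\mathrm{all}}}
\newcommand{\Lid}{L_{\mathrm{id}}}

\begin{document}

\title{Linear Independent Component Analysis\\ over Finite Fields: A Short Proof\\ of the Average-Case Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear Independent Component Analysis (ICA) over GF(2) looks for an invertible matrix that makes the marginal entropies of a $d$-bit random vector small. The main theorem of Painsky, Rosset and Feder states that if the distribution of the vector is uniform on the simplex, then the best matrix leaves an expected entropy per component that tends to one bit. We prove this theorem in a few lines. The proof uses subadditivity of entropy, Jensen's inequality, and the chance that two given points are neighbors in a random order. It evaluates no integral and needs no asymptotic estimate. It shows that in every dimension the expected sum of marginal entropies exceeds $d-1$, even if non-linear transformations are allowed. A separate short argument shows that for linear transformations the sum is at least $d-O(d^2 2^{-d})$.
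\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{ndependent} Component Analysis over a finite alphabet is the task of recoding a random vector, without loss, so that its components depend on each other as little as possible. Success is measured by the sum of the marginal entropies, which is the rate needed to compress the components one by one. Linear recodings are cheap to store and to apply, so it is natural to ask how much they can save on a typical source.

Painsky, Rosset and Feder \cite[Theorem 3]{PRF18} answer this question as follows. Draw a distribution $\vp$ on $\{0,1\}^d$ uniformly from the simplex, let $\vX\sim\vp$, and let $\vY^*$ be the image of $\vX$ under an invertible matrix that is optimal for $\vp$. Then
\begin{equation}\label{eq:limit}
\lim_{d\to\infty}\frac1d\,\E\sum_{j=1}^d H(Y_j^*)=1 .
\end{equation}
This is the one new theorem of \cite{PRF18}; its other two theorems are quoted from \cite{PRF17}. The apparent difficulty is that the matrix is chosen after $\vp$ is seen. We avoid it by using a lower bound that does not involve the matrix. This paper contains:
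\begin{itemize}
\item A short, self-contained proof of (\ref{eq:limit}), with error less than $1/d$ (Theorem \ref{thm:main}). The whole proof is Appendix \ref{app:main}.
\item The same conclusion, by the same proof, for non-linear transformations and for every finite field.
\item An exponentially small bound on the total saving of the best matrix (Theorem \ref{thm:flex}). This is a supplement, and is not used in proving (\ref{eq:limit}).
\end{itemize}

\section{Previous Work}
\label{sec:previous}

The minimum entropy criterion goes back to Barlow, Kaushal and Mitchison \cite{Barlow}, and linear ICA over GF(2) to Yeredor \cite{Yeredor}. Painsky, Rosset and Feder studied the average case for non-linear transformations in \cite{PRF17}, and for linear ones in \cite{PRF18}.

The argument for (\ref{eq:limit}) in \cite{PRF18} first computes $\E H(X_1)$ in terms of the digamma function $\psi$. It then splits the permutations of each sorted probability vector into classes of linearly equivalent ones, and compares the best member of a class with the class average. The outcome is
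\[
\frac1d\,\E\sum_{j=1}^d H(Y_j^*)\ \ge\ 1-A\bigl(1-\E H(X_1)\bigr),
\]
where $A=\frac1{d!}\prod_{l=0}^{d-1}(2^d-2^l)$. In the arXiv version, the last step lets $d\to\infty$ with $A$ held fixed, and this leaves a gap. Indeed, $A\ge 2^{d(d-1)}/d!$, whereas $1-\E H(X_1)$ has order $2^{-d}$, so the right-hand side tends to $-\infty$. Our proof does not use this inequality.

The closest work to ours is the evaluation of the mean joint entropy. For $\vp$ uniform on the simplex of distributions on $m$ symbols,
\begin{equation}\label{eq:digamma}
\E H(\vX)=\frac{\psi(m+1)-\psi(2)}{\ln 2};
\end{equation}
see Wootters \cite{Wootters} and \cite[Proposition 1]{PRF17}. Together with subadditivity, this formula implies (\ref{eq:limit}). Both facts appear in \cite{PRF18}, but we have not found the deduction there or elsewhere. To make that route self-contained, one derives a Beta density, evaluates a logarithmic integral against it, and estimates $\psi$. We replace these three steps by a count of adjacent pairs.

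Our tools are classical. The uniform distribution on the simplex is the law of uniform spacings \cite{Pyke}, and throwing further points among the cuts is the billiard-table device of Bayes \cite{Bayes}. Our use of Jensen's inequality is the usual comparison of Shannon entropy with R\'enyi entropy of order two \cite{Renyi}. The mean collision probability $2/(m+1)$ is a standard Dirichlet moment, familiar from the study of random quantum states \cite{DHB}. Our contribution is the observation that nothing more is needed for (\ref{eq:limit}).

A second group of results concerns individual parities. Coladangelo, Li and Slote \cite[Lemma 1]{CLS} use a Beta tail bound and a union bound to show that, with probability $1-2^{-\Omega(d)}$, every non-trivial parity of $\vX$ has bias $O(\sqrt{d/2^d})$. Our supplementary Theorem \ref{thm:flex} follows the same plan, for entropies and in expectation. The tail estimate that it needs is, up to a factor of two, a case of an inequality of D\"umbgen \cite[Proposition 2.1]{Dumbgen}, and sharper forms are in \cite{HD}. We include a direct proof of the estimate.

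\section{Average-Case Performance of Linear ICA}

We keep the notation of \cite{PRF18}. Vectors are underlined, $H$ is the entropy in bits, $h$ is the binary entropy function, and $\log$ has base $2$.

\subsection{Problem Formulation}

Let $m=2^d$, and let $\vp=(p_1,\dots,p_m)$ be a distribution on the $m$ words of $\{0,1\}^d$. For $\vX\sim\vp$ and a bijection $g$ of $\{0,1\}^d$, put
\[
L(\vp,g)=\sum_{j=1}^d H(Y_j),\qquad \vY=g(\vX).
\]
Write $\Lall$ for the minimum of $L(\vp,g)$ over all bijections, $\Llin$ for its minimum over invertible linear maps over GF(2), and $\Lid$ for its value at the identity. These are continuous functions of $\vp$, and
\begin{equation}\label{eq:order}
\Lall\le\Llin\le\Lid\le d .
\end{equation}
The sum in (\ref{eq:limit}) is $\Llin$. From now on, $\vp$ is uniform on the simplex $\{p_i\ge0,\ \sum_i p_i=1\}$. Entropies are computed for the given $\vp$, and are then averaged.

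\subsection{Lower Bound on the Average}

\begin{theorem}\label{thm:main}
For every $d\ge1$,
\[
d-1<\E\Lall\le\E\Llin\le d .
\]
In particular, $\frac1d\E\Llin\to1$, which is (\ref{eq:limit}).
\end{theorem}

The proof is in Appendix \ref{app:main}. In words, the outcome that we observe has probability less than $2/m$ on average. It therefore carries more than $d-1$ bits on average, and a lossless recoding must keep these bits in its components.

\subsection{Other Finite Fields}

The proof uses the alphabet only through its size. For vectors over GF($q$) we take $m=q^d$, and the same lines give
\[
d\log q-1<\E\Lall\le\E\Llin\le d\log q .
\]
So the average saving is less than one bit in total, for every field and every dimension.

\section{On the Flexibility of Linear Transformations}

Theorem \ref{thm:main} shows that the normalized limit (\ref{eq:limit}) does not distinguish linear from non-linear transformations. The authors of \cite{PRF18} also draw the finer conclusion that the best matrix performs like the identity, while a non-linear map does better. To confirm this, we need an error that vanishes without dividing by $d$. What matters is that there are few linear functions from which to choose a component.

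\subsection{Families with Few Component Functions}

\begin{theorem}\label{thm:flex}
Let $\mathcal G$ be a non-empty family of bijections of $\{0,1\}^d$, fixed before $\vp$ is drawn. Suppose that at most $N$ distinct Boolean functions occur as components of its members. Then
\[
\E\min_{g\in\mathcal G}L(\vp,g)\ \ge\ d-\frac{d\log(eN)}{2^d}.
\]
In particular,
\begin{equation}\label{eq:linear}
d-\frac{d(d+\log e)}{2^d}\ \le\ \E\Llin\ \le\ \E\Lid\ \le\ d .
\end{equation}
\end{theorem}

The proof is in Appendix \ref{app:flex}. A family whose members are described by $B$ bits has $N\le d2^B$. Its average saving therefore vanishes whenever $B=o(2^d/d)$. This makes precise the explanation offered in \cite{PRF18}, that a matrix has too few parameters.

\subsection{Illustrations}

For $d=20$, the bound (\ref{eq:linear}) says that the best matrix improves on the identity by less than $0.0005$ bits in total, on average.

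We may also compare the total correlation $L(\vp,g)-H(\vX)$ of different methods. By (\ref{eq:digamma}) and (\ref{eq:linear}), its mean tends to $(1-\gamma)/\ln2\approx0.610$ bits, both for the identity and for the best matrix. Here $\gamma$ is Euler's constant. For the non-linear map that sorts the words by probability, the mean is below $0.0162+O(1/m)$ when $d\ge10$ \cite[Theorem 2]{PRF17}. This comparison is the only place where we use these two quoted results.

\section{Conclusion}

The average-case limit of \cite{PRF18} holds because a uniformly drawn source is, on average, within one bit of full entropy. A count of neighbors in a random order proves this, and the structure of the linear group plays no part. Linearity matters only inside the last bit. There, non-linear maps remove most of the redundancy, while linear maps remove an exponentially small amount.

\appendices

\section{Proof of Theorem \ref{thm:main}}
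\label{app:main}

\begin{lemma}\label{lem:collision}
For $\vp$ uniform on the simplex,
\[
\E\sum_{i=1}^m p_i^2=\frac{2}{m+1}.
\]
\end{lemma}

\begin{IEEEproof}
Cut $[0,1]$ at $m-1$ independent uniform points, and let $p_1,\dots,p_m$ be the lengths of the pieces from left to right. This vector is uniform on the simplex: the sorted cuts are uniform on $\{0\le t_1\le\dots\le t_{m-1}\le1\}$, and passing to the lengths is an affine bijection from this set onto the simplex.

Throw two more independent uniform points. Given the cuts, they land in the same piece with probability $\sum_i p_i^2$. They do so exactly when they are neighbors among all $m+1$ points. By symmetry, their ranks are equally likely to be any of the $\binom{m+1}{2}$ pairs, and $m$ of these pairs are adjacent. The probability is thus $m/\binom{m+1}{2}=2/(m+1)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
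For every $\vp$ and every bijection, subadditivity gives $\sum_j H(Y_j)\ge H(\vY)=H(\vX)$. Let $p(\vX)$ be the probability that $\vp$ assigns to the word $\vX$. Its mean given $\vp$ is $\sum_i p_i^2$. By Jensen's inequality for the joint law of $(\vp,\vX)$, and by Lemma \ref{lem:collision},
\begin{align*}
\E\Lall\ \ge\ \E H(\vX)&=\E\bigl[-\log p(\vX)\bigr]\\
&\ge-\log\E\,p(\vX)=\log\frac{m+1}{2}>d-1 .
\end{align*}
The remaining inequalities follow from (\ref{eq:order}).
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:flex}}
\label{app:flex}

Call $f:\{0,1\}^d\to\{0,1\}$ \emph{balanced} if it vanishes on exactly $m/2$ words. Every component of a bijection is balanced.

\begin{lemma}\label{lem:tail}
For a fixed balanced $f$ and every $s\ge0$,
\[
P\bigl(1-H(f(\vX))\ge s\bigr)\le2^{-ms},
\]
where the probability is over $\vp$.
\end{lemma}

\begin{IEEEproof}
We have $H(f(\vX))=h(\theta)$, where $\theta$ is the sum of $m/2$ fixed coordinates of $\vp$. The law of $\vp$ is invariant under permutations of its coordinates. So each of $\theta$ and $1-\theta$ has the law of $p_1+\dots+p_{m/2}$, which is the $(m/2)$th cut from the left in the proof of Lemma \ref{lem:collision}. For $0<t\le\frac12$, this gives
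\begin{align*}
P(\theta\le t)&=\sum_{k=m/2}^{m-1}\binom{m-1}{k}t^k(1-t)^{m-1-k}\\
&\le2^{m-2}\,t^{m/2}(1-t)^{m/2-1}\\
&\le\tfrac12\bigl(4t(1-t)\bigr)^{m/2}.
\end{align*}
The first inequality holds because $t\le1-t$ and the binomial coefficients in the sum add up to $2^{m-2}$. The second holds because $2(1-t)\ge1$.

Put $b=1-2t$, so that $4t(1-t)=1-b^2$. Comparing power series,
\begin{align*}
\bigl(1-h(t)\bigr)\ln2&=\sum_{k\ge1}\frac{b^{2k}}{2k(2k-1)}\\
&\le\sum_{k\ge1}\frac{b^{2k}}{2k}=-\tfrac12\ln(1-b^2).
\end{align*}
For $0\le s<1$, choose $t\in(0,\frac12]$ with $1-h(t)=s$. The event in the lemma says that $\theta\le t$ or $1-\theta\le t$. Its probability is at most $(1-b^2)^{m/2}\le2^{-ms}$. For $s\ge1$ the event has probability zero, since $0<\theta<1$ almost surely.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:flex}]
Let $M$ be the maximum of $1-H(f(\vX))$ over the component functions $f$ of members of $\mathcal G$. Then $L(\vp,g)\ge d-dM$ for all $g\in\mathcal G$. By Lemma \ref{lem:tail} and the union bound,
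\[
\E M\le\int_0^\infty\min\{1,N2^{-ms}\}\,ds=\frac{\log N+\log e}{m}.
\]
This proves the first claim. There are $2^d$ linear Boolean functions, so taking $N=2^d$ and using (\ref{eq:order}) gives (\ref{eq:linear}).
\end{IEEEproof}

\begin{thebibliography}{12}

\bibitem{PRF18}
A.~Painsky, S.~Rosset, and M.~Feder, ``Linear independent component analysis over finite fields: Algorithms and bounds,'' \emph{IEEE Transactions on Signal Processing}, vol.~66, 2018. References are to arXiv:1809.05815.

\bibitem{PRF17}
A.~Painsky, S.~Rosset, and M.~Feder, ``Large alphabet source coding using independent component analysis,'' \emph{IEEE Transactions on Information Theory}, vol.~63, no.~10, pp.~6514--6529, 2017. References are to arXiv:1607.07003.

\bibitem{Barlow}
H.~Barlow, T.~Kaushal, and G.~Mitchison, ``Finding minimum entropy codes,'' \emph{Neural Computation}, vol.~1, no.~3, pp.~412--423, 1989.

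\bibitem{Yeredor}
A.~Yeredor, ``ICA in Boolean XOR mixtures,'' in \emph{Independent Component Analysis and Signal Separation}. Springer, 2007, pp.~827--835.

\bibitem{Wootters}
W.~K. Wootters, ``Random quantum states,'' \emph{Foundations of Physics}, vol.~20, pp.~1365--1378, 1990.

\bibitem{Pyke}
R.~Pyke, ``Spacings,'' \emph{Journal of the Royal Statistical Society, Series B}, vol.~27, pp.~395--449, 1965.

\bibitem{Bayes}
T.~Bayes, ``An essay towards solving a problem in the doctrine of chances,'' \emph{Philosophical Transactions of the Royal Society of London}, vol.~53, pp.~370--418, 1763.

\bibitem{Renyi}
A.~R\'enyi, ``On measures of entropy and information,'' in \emph{Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability}, vol.~1, 1961, pp.~547--561.

\bibitem{DHB}
A.~M. Dalzell, N.~Hunter-Jones, and F.~G.~S.~L. Brand\~ao, ``Random quantum circuits anticoncentrate in log depth,'' \emph{PRX Quantum}, vol.~3, 010333, 2022.

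\bibitem{CLS}
A.~Coladangelo, J.~Li, and J.~Slote, ``Robust quantum state certification and uncertainty principles for total influence,'' arXiv:2607.27184, 2026.

\bibitem{Dumbgen}
L.~D\"umbgen, ``New goodness-of-fit tests and their application to nonparametric confidence sets,'' \emph{Annals of Statistics}, vol.~26, pp.~288--314, 1998.

\bibitem{HD}
A.~Henzi and L.~D\"umbgen, ``Various new inequalities for beta distributions,'' arXiv:2202.06718, version 9, 2023.

\end{thebibliography}

\end{document}
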